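# Identifiable Tensor Factorization via Sketches of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A large tensor can be factored in parallel by compressing it into small sketches and factoring each one. For this to be correct, the sketches must have unique decompositions. Under Kruskal's condition alone, existing guarantees need sketch dimensions at least proportional to the rank $F$. We show that $O(\sqrt F+F/q)$ rows per mode suffice with probability one, where $q\ge1$ is the amount by which the sum of the two smallest Kruskal ranks exceeds $F+1$. This bound on the largest sketch dimension is optimal, up to an absolute constant, for every admissible triple of Kruskal ranks. When $q\ge\sqrt F$, a sketch has $O(F^{3/2})$ entries, which is the least possible order for a tensor of rank $F$. The result holds for Gaussian sketches and for a fast sketch made of three Hadamard transforms.

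## 1 Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a sum of rank-one terms. These terms are often unique, so they can be interpreted as latent components of the data. PARACOMP [2] computes the CPD of a large tensor by compressing each mode with a dense random matrix, factoring several such replicas independently, and merging the results. ParaSketch, due to Yang, Zamzam and Sidiropoulos [1], speeds up compression and merging with Hadamard sketches.

For arbitrary factors satisfying Kruskal's condition, both works prove correctness by showing that the sketch satisfies that condition too. The sketch dimensions must then sum to at least $2F+2$. Better subspace embeddings, such as the rerandomized Hadamard transform studied in [3], cannot remove this restriction.

Smaller sketches are known in a special case. If all three factors have full column rank, their Gaussian sketches are generic matrices. Generic uniqueness results [4] then allow dimensions of order $\sqrt F$; see [2] and its precursor [5]. This argument fails for rank-deficient factors, because every linear dependence among their columns survives compression.

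Other related work addresses different questions. The results of [6] concern recovery from unstructured linear measurements, which do not form a small tensor to be factored. Those of [7] bound ranks of restrictions but do not give uniqueness. The recent advances on Kruskal tensors in [8], [9] concern border rank and algorithms for the uncompressed tensor.

In this paper we determine the necessary sketch dimension under the hypothesis of [1]. The result has three features.

- *Identifiability*: Kruskal's condition is the only assumption on the factors, and it may hold with equality. The sketch may be far too small to satisfy it.
- *Optimality*: A matching lower bound holds for all mode-wise linear sketches, including ones chosen with knowledge of the tensor.
- *Scalability*: For large tensors, compression and combining have the same order of cost as in [1].

For example, when the three Kruskal ranks are equal, the number of rows falls from order $(F+\ln I)\ln F$ in [1] to order $\sqrt F$. Our sketches use continuous randomness. We do not claim this bound for the one-round sign sketch of [1]; see Remark 2.

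**Notation.** Matrices are bold capitals, $\circ$ is the outer product, and $*$ is the entrywise product. We write $[F]=\{1,\dots,F\}$, $a_+=\max(a,0)$, and $\langle x,y,z\rangle=\sum_f x_fy_fz_f$. Constants in $O(\cdot)$ are absolute.

## 2 Background

### 2.1 Uniqueness of the CPD

For real matrices $\mathbf A,\mathbf B,\mathbf C$ of sizes $I\times F$, $J\times F$ and $K\times F$, let
$$[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{f=1}^F\mathbf A(:,f)\circ\mathbf B(:,f)\circ\mathbf C(:,f).$$

**Definition 1.** This decomposition is *identifiable* if its terms are nonzero, and every expression of the same tensor as a sum of $F$ complex tensors of rank at most one has the same terms, up to order.

In particular, the tensor then has rank $F$, and its real CPD is essentially unique. The *Kruskal rank* $k_{\mathbf A}$ is the largest $k$ such that every $k$ columns of $\mathbf A$ are independent.

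**Theorem 1** (Kruskal [10]; see [8, Theorem 3.3] for arbitrary fields). *A real or complex decomposition is identifiable if*
$$k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge2F+2.\tag{1}$$

### 2.2 Factorization after compression

Multiplying the three modes by matrices $\mathbf S^a,\mathbf S^b,\mathbf S^c$, with $L,M,N$ rows respectively, produces
$$\underline{\mathbf Y}=[\![\mathbf S^a\mathbf A,\mathbf S^b\mathbf B,\mathbf S^c\mathbf C]\!].\tag{2}$$
For Gaussian matrices, [2] proves that (2) is almost surely identifiable if
$$\min(L,k_{\mathbf A})+\min(M,k_{\mathbf B})+\min(N,k_{\mathbf C})\ge2F+2.$$

The subsampled randomized Hadamard transform (SRHT) is $\mathbf{PHD}$, where $\mathbf P$ samples rows, $\mathbf H$ is the Hadamard matrix, and $\mathbf D$ is a diagonal matrix of random signs. Theorem 4 of [1] asserts identifiability with high probability under (1) for SRHT sketches with
$$L=\Omega\big(\ln k_{\mathbf A}\,(\sqrt{k_{\mathbf A}}+\sqrt{\ln I})^2\big),\tag{3}$$
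and likewise for $M$ and $N$.

### 2.3 Three-round Hadamard sketches

Let $\ell$ be the least power of two with $\ell\ge L$. Pad with zeros, if necessary, so that $I$ is a power of two and $I\ge\ell F$. Let $\mathbf H=\mathbf H_I$ have entries $(-1)^{a\cdot b}$, indexed by binary strings in their natural order. Split its rows into consecutive blocks of length $\ell$. We use
$$\mathbf S=\mathbf P\,\mathbf H\mathbf D_3\mathbf H\mathbf D_2\mathbf H\mathbf D_1,\tag{4}$$
where the $\mathbf D_i$ have independent standard Gaussian diagonal entries, and $\mathbf P$ selects $L$ distinct rows from one block. Three Hadamard rounds are used in [11], and Gaussian diagonals in [12].

**Definition 2.** A random matrix $\mathbf S$ with $L$ rows is *diffuse for* $\mathbf A$ if the rows of $\mathbf{SA}$ have a joint density on $\operatorname{row}(\mathbf A)^L$.

A Gaussian matrix is diffuse for every $\mathbf A$. Lemma 2 below shows that (4) is too.

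## 3 Proposed approach: sketching below the rank

### 3.1 Identifiability of the sketched CPD

Define
$$q=\min(k_{\mathbf A}+k_{\mathbf B},\ k_{\mathbf A}+k_{\mathbf C},\ k_{\mathbf B}+k_{\mathbf C})-F-1.$$
Under (1), we have $1\le q<\min(k_{\mathbf A},k_{\mathbf B},k_{\mathbf C})$.

**Theorem 2** (main result). *There is an absolute constant $c$ with the following property. Suppose that (1) holds, and put*
$$\Lambda=\big\lceil c\,(\sqrt F+F/q)\big\rceil.$$
*Let $\mathbf S^a,\mathbf S^b,\mathbf S^c$ be independent and diffuse for $\mathbf A,\mathbf B,\mathbf C$ respectively; for instance, they may be Gaussian or of the form (4). If*
$$L\ge\min(k_{\mathbf A},\Lambda),\qquad M\ge\min(k_{\mathbf B},\Lambda),\qquad N\ge\min(k_{\mathbf C},\Lambda),\tag{5}$$
*then (2) is identifiable with probability one.*

**Remark 1.** We can write
$$q=(k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}-2F-1)+\big(F-\max(k_{\mathbf A},k_{\mathbf B},k_{\mathbf C})\big).$$
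Thus $\Lambda=O(\sqrt F)$ unless two things happen together: (1) is within $\sqrt F$ of equality, and some Kruskal rank is within $\sqrt F$ of $F$. Section 4 shows that the term $F/q$ is needed in that case.

**Remark 2.** Theorem 2 is false for the unmodified SRHT. Let the columns of $\mathbf A$ be all $F=2^{I-1}$ sign vectors with first entry $1$, where $I\ge4$. Let $\mathbf B$ and $\mathbf C$ be identity matrices. Then $k_{\mathbf A}=3$ and (1) holds. An SRHT with $L<I$ misses some row $v^{\mathsf T}$ of $\mathbf H$. It therefore annihilates $\mathbf Dv$, which is a column of $\mathbf A$ up to sign. This example also shows that (3) needs an additional dependence on $F$.

An SRHT sketch can, however, be shrunk afterwards to the size (5).

**Corollary 1.** *Assume (1) and (5). In the first mode, apply an SRHT with at least $c'\ln F\,(\sqrt F+\sqrt{\ln I})^2$ rows, followed by a Gaussian matrix with $L$ rows. Here $c'$ is a sufficiently large absolute constant. Treat the other modes likewise, with all matrices independent. Then the result is identifiable with probability at least $0.97$.*

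Indeed, such an SRHT is injective on a fixed subspace of dimension at most $F$ with probability at least $0.99$ [1, Proposition 1]. When it is injective on the column space of a factor, it preserves the row space and the Kruskal rank. Theorem 2 then applies to the Gaussian stage.

We use the following two lemmas.

**Lemma 1.** *If (2) is identifiable for some matrices $\mathbf S^a,\mathbf S^b,\mathbf S^c$, then $[\![\mathbf A,\mathbf B,\mathbf C]\!]$ is identifiable. In particular, adding rows to a sketch preserves identifiability.*

**Lemma 2.** *The matrix (4) is diffuse for every $\mathbf A\in\mathbb R^{I\times F}$.*

The lemmas are proved in Appendix A, and Theorem 2 in Appendix B. The idea of the main proof is as follows. Given a competing decomposition of the sketch, we extend it to a larger restriction of the original tensor, allowing a few sketch directions to be lost. We show that the restrictions of codimension $s$ obtained in this way depend on only $O((s+1)(\sqrt F+F/q))$ parameters. A dimension count then shows that, for a generic sketch, no direction is lost and $s=0$. At that point Kruskal's theorem applies.

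### 3.2 Combining the replicas

For simplicity, take $I=J=K$ and a common block length $\ell$. In each mode, all replicas share $\mathbf D_1,\mathbf D_2,\mathbf D_3$. Replica number $i$ uses the $i$-th block of rows, together with two fixed anchor rows from the first block. If $L=M=N=\ell$ satisfies (5), then all $I/\ell$ replicas are almost surely identifiable.

By Lemma 2, the two anchor rows of a sketched factor almost surely have nonzero entries and pairwise nonproportional columns. The anchor matching of [1], [2] therefore aligns the replicas exactly. Stacking the blocks gives $\mathbf H\mathbf D_3\mathbf H\mathbf D_2\mathbf H\mathbf D_1\mathbf A$, up to column scaling and permutation. Three inverse transforms and three diagonal scalings recover $\mathbf A$ with the same ambiguities. The other factors are treated in the same way.

### 3.3 Complexity analysis

Transforming all three modes costs $O(I^3\ln I)$, after which every replica is a subtensor. Inverting the transforms on the factors costs $O(FI\ln I)$. Table 1 compares the guarantees for equal Kruskal ranks satisfying (1), with $I\ge\ell F$. The costs of the earlier methods are taken from [1].

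**Table 1: Sketch sizes and costs under Kruskal's condition**

| | PARACOMP | ParaSketch | Theorem 2 with (4) |
|---|---|---|---|
| Rows per mode | $\Theta(F)$ | $\Theta((F+\ln I)\ln F)$ | $\Theta(\sqrt F)$ |
| Entries per replica | $\Theta(F^3)$ | $\Omega(F^3\ln^3F)$ | $\Theta(F^{3/2})$ |
| Compression | $O(I^4)$ | $O(I^3\ln I)$ | $O(I^3\ln I)$ |
| Combining, after alignment | $O(I^3)$ | $O(FI\ln I)$ | $O(FI\ln I)$ |

In this setting our replicas contain $O(I\ell^2)=O(IF)$ entries in total, the same order as the factors themselves. If $I<\ell F$, padding increases the cost of (4), and Corollary 1 gives an alternative without that padding.

## 4 Lower bounds on the sketch size

**Theorem 3.**

*(a) If (2) is identifiable, then $LM$, $LN$ and $MN$ are all at least $F$. Hence $LMN\ge F^{3/2}$.*

*(b) For every triple of Kruskal ranks satisfying (1), there are real factors with those Kruskal ranks for which every identifiable real sketch has*
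$$\max(L,M,N)\ge\max(\sqrt F,\ F/q).$$

The proof is in Appendix C. Together, Theorems 2 and 3 show that, for each admissible triple of Kruskal ranks, the least common dimension $L=M=N$ that works for all factors is $\Theta(\sqrt F+F/q)$.

## 5 Conclusions

Uniqueness under Kruskal's condition survives compression to $\Theta(\sqrt F+F/q)$ rows per mode, and fast Hadamard sketches attain this order. The result concerns exact identifiability. We have not optimized the constant, bounded the sensitivity to noise, or given an efficient algorithm for factoring these overcomplete sketches. When $q<\sqrt F$, we have shown that the largest dimension is optimal, but the other two might be reduced further.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** It suffices to undo the compression in one mode at a time. Suppose that $[\![\mathbf{SA},\mathbf B,\mathbf C]\!]$ is identifiable. The matrices $\mathbf B(:,f)\circ\mathbf C(:,f)$ are independent, since otherwise one term could be absorbed into the others.

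Let $[\![\mathbf A',\mathbf B',\mathbf C']\!]=[\![\mathbf A,\mathbf B,\mathbf C]\!]$. After applying $\mathbf S$ and using identifiability, we may reorder and rescale so that $\mathbf B'=\mathbf B$ and $\mathbf C'=\mathbf C$. Independence then gives $\mathbf A'=\mathbf A$. ∎

**Proof of Lemma 2.** The $(a,b)$ entry of $\mathbf H\mathbf D_2\mathbf H$ is $\xi_{a\oplus b}$, where $\xi$ is the Hadamard transform of the diagonal of $\mathbf D_2$.

Every minor of this matrix is a nonzero polynomial in $\xi$. To see this, take a variable that occurs $m\ge1$ times in the square submatrix. Its occurrences lie in distinct rows and columns. The coefficient of its $m$-th power is therefore a smaller minor, up to sign, and this is nonzero by induction. So all minors are almost surely nonzero.

Let $r=\operatorname{rank}\mathbf A$ and $\mathbf W=\mathbf H\mathbf D_2\mathbf H\mathbf D_1\mathbf A$. Fix $r$ independent columns of $\mathbf A$. By Cauchy–Binet, every $r\times r$ minor of $\mathbf W$ on these columns is a nonzero polynomial in the entries of $\mathbf D_1$. Almost surely, then, any $r$ rows of $\mathbf W$ span $\operatorname{row}(\mathbf A)$.

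Since $\mathbf H=\mathbf H_{I/\ell}\otimes\mathbf H_\ell$, a block of $\mathbf H\mathbf D_3\mathbf W$ equals $\mathbf H_\ell\mathbf Z$, where
$$\mathbf Z(i,:)=\sum_{a\equiv i\ (\mathrm{mod}\ \ell)}\pm\,\mathbf D_3(a,a)\,\mathbf W(a,:).$$
Each sum has $I/\ell\ge r$ terms. Given $\mathbf W$, the rows of $\mathbf Z$ are thus independent nondegenerate Gaussian vectors in $\operatorname{row}(\mathbf A)$. Multiplying by the invertible matrix $\mathbf H_\ell$ and selecting rows preserves the existence of a density. ∎

## Appendix B: Proof of Theorem 2

We work over $\mathbb C$ with the Zariski topology. We use constructibility of images, the fibre dimension theorem, generic smoothness, and the fact that $m\times n$ matrices of rank $a$ have codimension $(m-a)(n-a)$; see [13]. In particular, a union of sets of codimension at least $a$, indexed algebraically by fewer than $a$ parameters, is not dense.

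The use of small "fingerprints" that determine larger "containers" is inspired by the container method in combinatorics [14], [15]. Lemma 4 is an approximate form of a standard bound for products of MDS codes; see [16]. The rank estimate in Lemma 6 comes from the classical proof of Kruskal's theorem.

### B.1 Reduction and parameters

Write $k_1,k_2,k_3$ for the Kruskal ranks, and put $L_j=\min(k_j,\Lambda)$. By Lemma 1, we may keep just the first $L_j$ rows in mode $j$.

From now on, a *sketch* is a triple of $L_j\times F$ matrices whose rows lie in the complex row spaces of the respective factors. It is *bad* if the decomposition it defines is not identifiable. The bad set is constructible. It suffices to prove that it is not dense, since its real points then have measure zero.

Suppose that it is dense, so that it contains a nonempty open set. Choose $k_j$ generic vectors in the $j$-th row space. They form a matrix whose $k_j\times k_j$ minors are all nonzero, and the first $L_j$ vectors from each mode form a sketch in that open set. Let $V_j\subseteq\mathbb C^F$ be the span of the $k_j$ vectors. Then any $k_j$ coordinates are independent on $V_j$, and bad sketches are dense in
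$$\mathcal U=V_1^{L_1}\times V_2^{L_2}\times V_3^{L_3}.$$
We shall show that this is impossible.

Let $0<\eta\le1/100$ be an absolute constant, to be fixed in B.5, and take $c\ge1/\eta$. Put $h=\lfloor\eta\min(q,\sqrt F)\rfloor$. If $h=0$, then $\Lambda\ge F$ and $L_j=k_j$, so Theorem 1 applies to a generic member of $\mathcal U$. Assume therefore that $h\ge1$, and put $t=\lceil F/h\rceil$. Then
$$F\le ht,\qquad h\le\eta^2t,\qquad 100h\le q<k_j,\qquad t\le4\eta^{-1}(\sqrt F+F/q).\tag{6}$$
No implied constant below depends on $\eta$ or $c$.

### B.2 Bilinear forms and products

Suppose that the elements of a vector space $\mathcal M$ act, linearly, as bilinear forms on $Y\times Z$. Write $\operatorname{Ann}(Y',Z')$ for the subspace of elements that vanish on $Y'\times Z'$.

**Lemma 3.**

*(a) Let $\mu$ be a bilinear form of rank $\rho$. The tuples in $Y^m\times Z^m$ with $\mu(y_i,z_j)=0$ for all $i,j$ have codimension at least $\min(\rho m/2,m^2)$.*

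*(b) Let $b\ge0$ and $\dim\mathcal M\le m^2$. Suppose that $\dim\operatorname{Ann}(Y',Z')\le b+\rho m/2$ whenever $Y'$ and $Z'$ both have codimension $\rho$. Then $\dim\operatorname{Ann}(Y_0,Z_0)\le b$ for generic subspaces $Y_0,Z_0$ of any given dimensions that are at least $\min(m,\dim Y)$ and $\min(m,\dim Z)$.*

*Proof.* (a) Requiring the functionals $\mu(y_i,\cdot)$ to span a space of dimension $a$ has codimension $(\rho-a)(m-a)$. The $z_j$ must then satisfy $am$ independent conditions. The total is $\rho m-\rho a+a^2$, where $0\le a\le\min(\rho,m)$. This is at least $\rho m/2$ if $\rho\le2m$, and at least $m^2$ otherwise.

(b) Consider the locus in $\mathcal M$ where the rank is exactly $\rho$. A tangent vector at a point $\mu$ of this locus vanishes on the product of the left and right kernels of $\mu$. So the locus has dimension at most $\min(m^2,b+\rho m/2)$.

By (a), the pairs consisting of an element of $\mathcal M$ and a tuple on which it vanishes form a variety of dimension at most $b+\dim(Y^m\times Z^m)$. The fibre over a generic tuple thus has dimension at most $b$. The conclusion is an open condition on the subspaces, and it persists when they are enlarged. ∎

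A *space with coordinates* is a vector space $Y$ with a finite list of linear functionals $y\mapsto y_f$. These need not determine $y$. For a set $P$ of coordinates, let $Y(P)$ be their common kernel, and let $\operatorname{rk}_Y(P)=\dim Y-\dim Y(P)$. We say that $Y$ has *defect at most* $\sigma$ if
$$\operatorname{rk}_Y(P)\ge\min(\dim Y,\ |P|-\sigma)\quad\text{for all }P.$$
The following facts are immediate from the definition.

- Each $V_j$ has defect zero.
- Passing to a subspace of codimension $\rho$ increases the defect by at most $\rho$.
- Discarding coordinates does not increase the defect.
- Passing to $Y(P)$, with the coordinates outside $P$, does not increase the defect.

**Lemma 4.** *Let $Y,Z$ be nonzero spaces with $n$ coordinates and defect at most $\sigma$. The vectors $\lambda\in\mathbb C^n$ with $\langle y,z,\lambda\rangle=0$ for all $y\in Y$ and $z\in Z$ form a space of dimension at most*
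$$(n+2-\dim Y-\dim Z)_++4\sigma.$$

*Proof.* Choose disjoint sets $P_1,P_2$ with $|P_1|<\dim Y$, $|P_2|<\dim Z$, and
$$|P_1|+|P_2|=\min(n,\dim Y+\dim Z-2).$$
The coordinates that vanish identically on $Y(P_1)$ have rank at most $|P_1|<\dim Y$, so there are at most $|P_1|+\sigma$ of them. Hence a generic $y\in Y(P_1)$ has at most $\sigma$ zeros outside $P_1$.

Also $\operatorname{rk}_Z(P_2)\ge|P_2|-\sigma$. So the products $y*z$, for $z\in Z$, vanish on $P_1$, and their restrictions to $P_2$ span at least $|P_2|-2\sigma$ dimensions. Symmetrically, there are products that vanish on $P_2$ and span at least $|P_1|-2\sigma$ dimensions on $P_1$. All products together therefore span at least $|P_1|+|P_2|-4\sigma$ dimensions. ∎

### B.3 First-order rigidity on small subspaces

Let $\Gamma_1,\Gamma_2,\Gamma_3$ be spaces with $F$ coordinates. A *variation* is a triple of linear maps $\Gamma_j\to\mathbb C^F$, each denoted by a dot, such that
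$$\langle\dot x,y,z\rangle+\langle x,\dot y,z\rangle+\langle x,y,\dot z\rangle=0\quad\text{on }\Gamma_1\times\Gamma_2\times\Gamma_3.\tag{7}$$
It is *diagonal* if there are $\alpha_j\in\mathbb C^F$ with $\dot x=\alpha_j*x$ on $\Gamma_j$, for each $j$.

**Lemma 5.** *Let $\sigma\ge1$ be an integer. For $j=1,2,3$, let $R_j$ be a space with $F$ coordinates. Suppose that it contains a subspace $W_j$ of defect at most $\sigma$, with $\dim W_j\ge\max(k_j-\sigma,2h)$. Then any subspaces of the $R_j$ of dimension at most $56t$ can be enlarged to subspaces $\Gamma_j\subseteq R_j$ of dimension $O(t)$, on which the diagonal variations have codimension $O(\sigma t)$ among all variations.*

*Proof.* Choose integers $p_j$ with
$$p_1+p_2+p_3=F,\qquad p_j\ge\max(F-k_j,2h).$$
This is possible because the three maxima sum to at most $F$. Indeed, according as zero, one, two or three of them equal $2h$, their sum is at most $F-2$, $F-q+2h$, $F-q+4h$ or $6h$.

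We shall enlarge the $\Gamma_j$ a bounded number of times, by $O(t)$ dimensions each time, and impose linear conditions on the variation. None of our choices depends on the variation. We may therefore regard all enlargements as made at the outset, so that $\Gamma_j$ always denotes the final space.

We use the following terms.

- To *delete* a coordinate $f$ is to impose $\dot x_f=0$ on all three spaces. This costs $O(t)$ conditions, after which $f$ contributes nothing to (7). Let $X$ denote the current set of deleted coordinates, and call the other coordinates *live*.
- A vector $x\in\Gamma_j$ is *confined* to a set if $x_f=\dot x_f=0$ at every live $f$ outside that set.
- Mode $j$ is *pinned at* $f$ if, for each remaining variation, the functional $x\mapsto\dot x_f$ on $\Gamma_j$ is a multiple of $x\mapsto x_f$. All modes are pinned at deleted coordinates.

Suppose that $y\in\Gamma_2$ and $z\in\Gamma_3$ are confined to sets that meet only in a live coordinate $f$, and that $y_fz_f\ne0$. Then (7) becomes
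$$\dot x_fy_fz_f+x_f(\dot y_fz_f+y_f\dot z_f)=0,$$
so mode 1 is pinned at $f$. We call this the *pinning rule*; it holds for any ordering of the modes. Our goal is to pin all modes at all coordinates.

**Claim.** Fix a mode $j$, a set $Q$ of size $p_j$, and $O(t)$ sets $\Delta\subseteq[F]\setminus Q$ with $|\Delta|\le\min(h,|X|+1)$. With $O(t)$ new vectors and $O(\sigma t)$ conditions, we can obtain, for every $\Delta$, a vector of $\Gamma_j$ that is confined to $Q\cup\Delta$ and equals $1$ at the live coordinates of $\Delta$.

To prove the claim, take $j=3$. Since $F-p_3\le k_3$, the complement of $Q$ has rank at least $F-p_3-\sigma$ on $W_3$. Delete at most $\sigma$ coordinates so that the live coordinates outside $Q$ are independent on $W_3$. For each $\Delta$, put into $\Gamma_3$ a vector $z^\Delta\in W_3$ that agrees on these coordinates with the indicator of $\Delta$.

Delete also $\min(\sigma,p_3)$ coordinates of $Q$, and let $Q'$ be its live part. For $i=1,2$, we then have
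$$\dim W_i(Q')\ge\dim W_i-(p_3-\sigma)_+\ge\min(2h,k_i-p_3)=2h.\tag{8}$$
The last equality holds because $k_1-p_3\ge p_2$ and $k_2-p_3\ge p_1$. Put into $\Gamma_i$ a generic subspace of $W_i(Q')$ of dimension $\min(29t,\dim W_i(Q'))$.

Now fix $\Delta$, and let $\Sigma$ be the live part of $Q\cup\Delta$. Consider $Y=W_1(\Sigma)$ and $Z=W_2(\Sigma)$, with the $n=F-|X|-|\Sigma|$ live coordinates outside $\Sigma$. Both have defect at most $\sigma$ and dimension at least $h$. Since $k_1+k_2\ge F+p_3$ and $|\Sigma|\le p_3+|X|+1$,
$$\dim Y+\dim Z\ge F+p_3-2\sigma-2|\Sigma|\ge n-3\sigma.$$

Let $\lambda\in\mathbb C^n$ act as the form $\langle\cdot,\cdot,\lambda\rangle$. For subspaces of $Y$ and $Z$ of codimension $\rho<h$, Lemma 4 bounds the dimension of the annihilator by $9\sigma+6\rho$. For $\rho\ge h$, that dimension is at most $F\le t\rho$. So Lemma 3(b) applies with $b=9\sigma$ and $m=28t$.

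The spaces $Y,Z$ have codimension at most $h\le t$ in $W_1(Q'),W_2(Q')$. The subspaces just added to $\Gamma_1,\Gamma_2$ therefore meet $Y,Z$ in generic subspaces $Y_0,Z_0$ of the dimensions required by Lemma 3(b). One generic choice serves all the finitely many sets $\Delta$.

For $x\in Y_0$, $y\in Z_0$ and $z=z^\Delta$, equation (7) reduces to $\sum_f x_fy_f\dot z_f=0$, summed over the $n$ coordinates. Thus the restriction of $\dot z$ to these coordinates lies in a fixed space of dimension at most $9\sigma$. Making it zero costs at most $9\sigma$ conditions, and confines $z^\Delta$ to $Q\cup\Delta$. Summing over $\Delta$ proves the claim.

We now apply the claim a bounded number of times.

*Stage 1: delete $h$ coordinates cheaply.* Fix a set $X_0$ of size $h$. For each mode $j$, choose a partition $[F]=Q_1\cup Q_2\cup Q_3$ with $|Q_i|=p_i$ and $X_0\subseteq Q_j$. Apply the claim in each mode $i\ne j$, with $Q=Q_i$ and with the singletons of $X_0$ as the sets $\Delta$. The pinning rule pins mode $j$ on $X_0$.

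Once all three modes are pinned on $X_0$, deleting $X_0$ costs at most $3h$ conditions. After doing so, we may use the claim with sets of size up to $h$.

*Stage 2: pin one mode everywhere.* Number the modes so that $p_1$ is largest. Take a partition with $|Q_i|=p_i$. Arrange $Q_1$ in $h\times h$ arrays, the last possibly incomplete. There are at most $2t$ rows and $2t$ columns in total.

Apply the claim in mode 2 with $Q_2$ and the rows, and in mode 3 with $Q_3$ and the columns. Each $f\in Q_1$ is the only common element of its row and its column, so mode 1 is pinned on $Q_1$. Since $p_1\ge F/3$, three choices of $Q_1$ cover $[F]$.

*Stage 3: pin the other modes.* Take a set $Q$ of size $p_2$. As in (8), delete at most $\sigma$ of its coordinates so that its live part $Q'$ satisfies $\dim W_1(Q')\ge2h$.

The space $W_1(Q')$ has defect at most $\sigma$ on the coordinates outside $Q$. We can therefore greedily split all but at most $\sigma$ of these coordinates into at most $t+1$ sets $\Delta$, each of size at most $h$ and each independent on $W_1(Q')$. Delete the leftover coordinates. Apply the claim in mode 2 to $Q$ and these sets. Also put into $\Gamma_1$ a generic $h$-dimensional subspace of $W_1(Q')$; it maps onto $\mathbb C^\Delta$ for every $\Delta$.

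For $f\in\Delta$, choose $x$ in this subspace with $x_f=1$ and with zeros on $\Delta\setminus\{f\}$. Because mode 1 is pinned everywhere, $x$ is confined to $\{f\}\cup([F]\setminus(Q\cup\Delta))$. The pinning rule now pins mode 3 at $f$. So mode 3 is pinned outside $Q$.

Since $p_2\le F/2$, two disjoint choices of $Q$ pin mode 3 everywhere. Exchanging modes 2 and 3 completes the proof. ∎

### B.4 Extensions of a decomposition

Let $\widetilde V_j=V_j\oplus\mathbb C^F$. For $x\in\widetilde V_j$, write $\pi x$ for the first component and $x_f$ for the coordinates of the second. Define
$$\Psi(x,y,z)=\langle\pi x,\pi y,\pi z\rangle-\langle x,y,z\rangle.$$
A *null triple* is a triple $R$ of subspaces $R_j\subseteq\widetilde V_j$ on whose product $\Psi$ vanishes. Put
$$|R|=\sum_j\dim R_j,\qquad E_j=\pi R_j,\qquad s_j=k_j-\dim E_j,\qquad s=\sum_js_j.$$
A null triple encodes an $F$-term decomposition of the original tensor restricted to $E_1\times E_2\times E_3$. Sums and intersections of triples are taken mode by mode.

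**Lemma 6.** *Let $R$ be a null triple with all $E_j\ne0$. Every complement $W_j$ of $\ker(\pi|_{R_j})$ in $R_j$ has defect at most $6s$. Moreover, $\dim R_j\le k_j+25s$.*

*Proof.* Take $j=3$, and put $e=\dim W_3=k_3-s_3$. For nonzero $z\in W_3$, the vector $\pi z$ has $w\ge F-k_3+1$ nonzero entries. By Sylvester's inequality and (1), the form $\langle\cdot,\cdot,\pi z\rangle$ on $V_1\times V_2$ has rank at least
$$\min(k_1,w)+\min(k_2,w)-w\ge F-k_3+1.$$
Restricting to $E_1\times E_2$ lowers this rank by at most $s_1+s_2$. Since $R$ is null, the restricted rank is at most the number of nonzero coordinates of $z$. Hence
$$\text{a nonzero }z\in W_3\text{ has at most }e+s-1\text{ zero coordinates.}\tag{9}$$

Let $P$ have rank $r<e$ on $W_3$. We must show that $|P|\le r+6s$.

If $|P|+e-1-r\le F$, add $e-1-r$ coordinates to $P$. Some nonzero vector vanishes on the enlarged set, so (9) gives $|P|\le r+s$.

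Otherwise, $\dim W_3([F])\ge e-r-F+|P|>0$, and (9) gives $F-e\le s$. The map $\pi$ embeds $W_3([F])$ in the annihilator of the products of $E_1$ and $E_2$. These two spaces have defect at most $s$, and their dimensions sum to at least $F+2-s$. Lemma 4 gives $\dim W_3([F])\le5s$. Therefore $|P|\le r+5s+F-e\le r+6s$.

Finally, $\ker(\pi|_{R_3})$ annihilates the products of $W_1$ and $W_2$. By Lemma 4 with defect $6s$, it has dimension at most $25s$. ∎

Call a null triple $R$ *stable* if every null triple $R'$ satisfies
$$|R'|\le|R|+6t\,(|R|-|R\cap R'|).\tag{10}$$

**Lemma 7.** *Fix the dimensions of the $R_j$ and $E_j$, with $\dim E_j\ge2h$. In the variety of null triples with these dimensions, let $\mathcal R$ be the closure of the set of stable triples. Let $\mathcal E$ be its image under $R\mapsto(E_1,E_2,E_3)$. There is an absolute constant $c_0$ such that*
$$\dim\mathcal E\le c_0(s+1)t,\qquad\dim\mathcal R\le3F+c_0(s+1)t.$$

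*Proof.* Stable triples are dense in each component of $\mathcal R$. By generic smoothness, it suffices to prove two bounds at a stable triple $R$: one on the dimension of the tangent space, and one on the rank of the differential of $R\mapsto E$.

Let $\mathcal M=\widetilde V_1/R_1$ act on $R_2\times R_3$ through $\Psi$. Its dimension is at most $2F$. Let $Y'\subseteq R_2$ and $Z'\subseteq R_3$ have codimension $\rho$. Together with the preimage of $\operatorname{Ann}(Y',Z')$ in $\widetilde V_1$, they form a null triple. So (10) gives
$$\dim\operatorname{Ann}(Y',Z')\le(12t+2)\rho\le14t\rho.$$
Apply Lemma 3(b) with $b=0$ and $m=28t$, and do the same in the other two modes. We obtain subspaces $\Gamma_j\subseteq R_j$ of dimension at most $56t$ such that
$$R_1=\{x\in\widetilde V_1:\Psi(x,\Gamma_2,\Gamma_3)=0\},\tag{11}$$
and likewise for $R_2$ and $R_3$. Enlarge them by Lemma 5, which applies with $\sigma=6s+1$ by Lemma 6. Equation (11) remains true.

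A tangent vector at $R$ is a triple of linear maps $\phi_j:R_j\to\widetilde V_j/R_j$ satisfying
$$\Psi(\phi_1x,y,z)+\Psi(x,\phi_2y,z)+\Psi(x,y,\phi_3z)=0.\tag{12}$$
Impose $\pi\phi_j(x)=0$ in $V_j/E_j$ for all $x\in\Gamma_j$. This costs $O(st)$ conditions. Using fixed linear choices of representatives, we can then write $\phi_j(x)=(0,\dot x)+R_j$ on $\Gamma_j$. By (12), the dots form a variation. A further $O((s+1)t)$ conditions make it diagonal.

For such a tangent vector, take $x\in R_1$, $y\in\Gamma_2$ and $z\in\Gamma_3$. Equation (12) reads
$$\Psi\big(\phi_1x+(0,(\alpha_2+\alpha_3)*x),\,y,\,z\big)=0.$$
By (11), $\phi_1x=-(0,(\alpha_2+\alpha_3)*x)+R_1$ on all of $R_1$. The analogous formulas hold in the other modes.

These tangent vectors therefore lie in a linear image of $\mathbb C^{3F}$. They also satisfy $\pi\phi_j=0$ modulo $E_j$, so they lie in the kernel of the differential of $R\mapsto E$. As they have codimension $O((s+1)t)$ in the tangent space, both bounds follow. ∎

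### B.5 Counting the bad sketches

Fix $\eta\le1/100$ with $\eta^2(3c_0+107)<1$, and put $c=8(c_0+1)/\eta$. By (6),
$$\Lambda\ge(2c_0+2)t,\qquad t>(3c_0+107)h.\tag{13}$$

We may restrict attention to sketches whose three matrices have independent rows and nonzero columns, since these form a dense open subset of $\mathcal U$. A bad sketch of this kind has a second $F$-term decomposition with different terms. Append to each row of the sketch the corresponding row of the competing factor matrix. The resulting vectors span a null triple $G$, and $\pi$ is injective on each $G_j$.

Choose a null triple $R$ that maximizes
$$\Phi(R)=|R|+6t\,|R\cap G|.$$
It is stable, because $|R\cap G|-|R'\cap G|\le|R|-|R\cap R'|$ for every $R'$. Put $d_j=\dim G_j-\dim(R_j\cap G_j)$ and $d=\sum_jd_j$. The inequality $\Phi(R)\ge\Phi(G)$ gives $6td\le|R|\le6F$. Hence
$$d\le h,\qquad\dim E_j\ge L_j-d\ge2h.$$

There are finitely many possibilities for the numbers $\dim R_j$, $s_j$ and $d_j$. It suffices to fix them and show that the corresponding bad sketches are not dense. There are three cases.

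**Case 1: $s>2d$.** The rows of the sketch in mode $j$ have rank at most $d_j$ modulo $E_j$. If $s_j>d_j$, they cannot span $V_j$, so $L_j=\Lambda$. For fixed $E$, these rank conditions have codimension
$$\sum_j(\Lambda-d_j)(s_j-d_j)_+\ge(\Lambda-h)(s-d)\ge(\Lambda-h)\frac{s+1}2>c_0(s+1)t.$$
This exceeds $\dim\mathcal E$, so these sketches are not dense.

**Case 2: $s=d=0$.** Here $G_j\subseteq R_j$ and $E_j=V_j$. Extend the rows of the sketch to a basis of $V_j$. Lift this basis to $R_j$, keeping the given lifts of the sketch rows. Since $R$ is null, the two components of the lifts give two $F$-term decompositions of one $k_1\times k_2\times k_3$ tensor.

The first decomposition satisfies (1), so the two have the same terms by Theorem 1. Their restrictions to the sketch then have the same terms too. This case therefore does not occur.

**Case 3: $d\ge1$ and $s\le2d$.** Each $u\in G_j$ defines, through $\Psi$, a bilinear form on the product of the other two spaces of $R$. Let $\rho$ be the largest rank of any such form, over all three modes. We first show that $\rho\ge2t$.

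Define
$$Z_1=\{x\in R_1:\Psi(x,R_2+G_2,R_3+G_3)=0\},$$
and define $Z_2,Z_3$ likewise. Each $R_j+G_j$ is spanned by $R_j$ and $d_j$ vectors of $G_j$. So $Z_1$ has codimension at most $(d_2+d_3)\rho+d_2d_3$ in $R_1$. Summing over the modes gives $|Z|\ge|R|-2d\rho-d^2$.

The triple $G+Z$ is null and contains $G$. Thus $\Phi(G+Z)\le\Phi(R)$ gives $6td\le2d\rho+d^2$. Since $1\le d\le h\le t$, it follows that $\rho\ge2t$.

Suppose, after renumbering, that $u\in G_1$ attains $\rho$. Lemma 6 and $s\le2h$ give
$$2t\le\dim R_j\le k_j+50h\qquad(j=2,3).$$
In particular, $L_2,L_3\ge t+h$.

For $j=2,3$, the span of the first $t+h$ generating vectors of $G_j$ meets $R_j$ in dimension at least $t$. So there is a $t$-dimensional space $T_j\subseteq\mathbb C^{t+h}$ of coefficient vectors whose combinations lie in $R_j$. The form $\Psi(u,\cdot,\cdot)$ vanishes on pairs of these combinations, because $G$ is null.

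Now fix $(R,u,T_2,T_3)$, together with bases of $T_2$ and $T_3$. By Lemma 3(a), the tuples in $R_2^t\times R_3^t$ on which this form vanishes have codimension at least $t^2$. Their image in $V_2^t\times V_3^t$ therefore has codimension at least $t^2-100ht$.

Taking the prescribed combinations of rows is a surjective linear map $\mathcal U\to V_2^t\times V_3^t$. Hence the sketches compatible with the fixed data have codimension at least $t^2-100ht$ in $\mathcal U$.

By Lemma 7 and $F\le ht$, the data $(R,u,T_2,T_3)$ range over a variety of dimension at most
$$\big(3F+c_0(2h+1)t\big)+2F+2ht\le(3c_0+7)ht.$$
By (13), this is less than $t^2-100ht$. So these sketches are not dense either.

The bad sketches are therefore not dense in $\mathcal U$. This contradicts the assumption made in B.1 and proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

(a) An $L\times M\times N$ tensor is the sum of its $LM$ fibres in the third mode, each of rank at most one. Thus $LM\ge F$, and symmetrically $LN,MN\ge F$.

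(b) The bound $\sqrt F$ follows from (a). For the other bound we use the classical annihilating-polynomial idea of Prony. Number the modes so that $q=k_{\mathbf A}+k_{\mathbf B}-F-1$. Take distinct real numbers $\tau_1,\dots,\tau_F$. Let the three factors be Vandermonde matrices on these nodes, with $k_{\mathbf A}$, $k_{\mathbf B}$ and $k_{\mathbf C}$ rows.

Suppose that $Nq<F$. Put $\widetilde{\mathbf C}=\mathbf S^c\mathbf C$, and define functionals on real polynomials by
$$\lambda_n(g)=\sum_f\widetilde{\mathbf C}(n,f)\,g(\tau_f),\qquad1\le n\le N.$$
The entries of $[\![\mathbf A,\mathbf B,\widetilde{\mathbf C}]\!]$ are the numbers $\lambda_n(x^{i+j})$, with $0\le i<k_{\mathbf A}$ and $0\le j<k_{\mathbf B}$. In particular, $i+j\le F+q-1$.

Since $Nq<F$, there is a nonzero polynomial $r$ of degree less than $F$ with $\lambda_n(x^ir)=0$ for all $n$ and all $0\le i<q$. For small $\varepsilon\ne0$, the monic polynomial
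$$p(x)=\prod_f(x-\tau_f)+\varepsilon r(x)$$
has $F$ distinct real roots, and its root set differs from $\{\tau_f\}$.

Each $\lambda_n$ vanishes on $p,xp,\dots,x^{q-1}p$. These span the polynomials of degree at most $F+q-1$ that vanish at the roots of $p$. On polynomials of degree at most $F+q-1$, each $\lambda_n$ is therefore a combination of evaluations at those roots.

This gives another $F$-term decomposition of $[\![\mathbf A,\mathbf B,\widetilde{\mathbf C}]\!]$, whose first two factors are Vandermonde matrices on the new nodes. Its terms differ from the original ones, because $k_{\mathbf A}\ge2$. By Lemma 1, no choice of $\mathbf S^a$ and $\mathbf S^b$ makes (2) identifiable. So identifiability requires $N\ge F/q$. ∎
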